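# Dimension thresholds for global and local arctangent fits in model comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** A comparison of fitted models is usually calibrated by approximating a profile criterion with a parabola. We determine when this is possible for the arctangent general least deviations (GLDM) loss with $q$ coefficients and $N$ observations. For Gaussian regressors and errors with $q/N\to\kappa<1$, the globally minimized profile of one coefficient is asymptotically quadratic if and only if $\kappa=0$. No constant number of observations per coefficient restores the parabola, even with a random curvature.

The positive half extends to nonlinear model classes, including input-driven recurrences. For regular symmetric errors and centered sub-Gaussian added regressors independent of the base data, a uniform law and a shift condition on the errors imply a Wilks limit. Local fits have a lower threshold. For isotropic sub-Gaussian block designs with $q\log N=o(N)$, stationary points near the truth are within $O_P(q^2\log^2N/N)$ of the minimum. In a growing one-way layout, reweighted absolute deviations from a fixed nearby start remain at least $cq^2/N$ above it.

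**Keywords.** Robust identification, Global optimization, Model selection, Profile criterion, Wilks phenomenon, High-dimensional regression.

**2010 Mathematics Subject Classification.** 62F35, 62F12, 90C26, 62M10.

## 1. Introduction

Knowing two global minima exactly does not tell us how large their difference should be when the smaller model is correct. Tola et al. [17] enclose global minima of the GLDM criterion [12] and use the enclosures to order candidate models. Their consistency theorem treats a fixed finite family and assumes a uniform law, an empirical growth condition and a negligible optimization error. We ask how far the dimension can grow before global comparisons lose their classical form, and before local fits cease to be adequate substitutes.

The central result, Theorem 4.1, is that in Gaussian regression the arctangent profile is asymptotically quadratic exactly when $q/N\to0$. The obstruction comes from two counts. An equivariant estimator has $q$ degrees of freedom in the covariance sense [5], and no fit can nearly interpolate substantially more than $q$ observations. If the profile were a parabola, strict concavity of the loss would make the remaining observations contribute negatively to the degrees of freedom. The counts would then disagree.

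Classical expansions in increasing dimension impose power restrictions, such as $q^{3/2}/N\to0$ for exponential families [13]; see [8] for M-estimators. For smooth convex losses, quadratic leave-one-out approximations persist at positive ratios with changed constants [6, 16]. For nonconvex losses such as Tukey's, the corresponding replica-symmetric description has been proved under a stability condition [20] and for sufficiently large constant $N/q$ [10]. The arctangent profile admits no quadratic approximation at any ratio in $(0,1)$. We borrow the device of adding one observation from that literature. A related interplay of exact fitting and replica symmetry breaking is predicted for the linear perceptron in [7].

The sufficiency proof needs neither convexity nor a rate for the base fit. Earlier semiparametric theory uses Donsker conditions [11], sample splitting [3] or leave-one-out stability [2]. For independent added regressors, Theorem 3.3 uses a uniform law instead. It combines the conditional centering familiar from randomization inference [15] with a change of measure in the manner of Le Cam.

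Section 5 treats local fits. Smooth robust losses have a unique local minimum near the truth once $N\gtrsim q\log q$ [9]. For nonsmooth losses, subgradients still converge graphically [4], but spurious minima can persist [21]. We show that the worst optimization error over a class of block designs is of order $q^2/N$, up to logarithms.

## 2. Comparison problem and assumptions

2.1. **Loss and errors.** Write $\rho(r)=\phi(|r|)$ and $\psi(r)=\operatorname{sign}(r)\phi'(|r|)$, with $\psi$ acting coordinatewise on vectors. The arctangent loss has $\phi(t)=\arctan(t/a)$, with $a>0$ fixed. All observations have unit weight.

Sections 2 and 3 allow any nonconstant nondecreasing $\phi$ with $\phi(0)=0$ whose derivative is bounded by $L$ and is $L$-Lipschitz. This includes the absolute, Huber and Tukey losses. Sections 4 and 5 concern the arctangent loss. Unmarked norms are Euclidean, and positive constants $c,C$ do not depend on the dimensions.

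The errors $e_i$ are iid with a density $g$ that is even, absolutely continuous and strictly decreasing on $[0,\infty)$, and

$$\int \frac{g(x-t)^2}{g(x)}\,dx\le e^{Kt^2},\qquad t\in\mathbb R. \tag{2.1}$$

Condition (2.1) holds for Gaussian densities and whenever $g'/g$ is bounded, as for Laplace, logistic and Student errors.

**Lemma 2.1** (Population growth). *Let $\Delta(t)=\mathbb E\{\rho(e_1-t)-\rho(e_1)\}$. Then $\Delta$ is even, $\Delta''$ is bounded and continuous, and*

$$J:=\Delta''(0)=-\int\psi g'>0,\qquad \Delta(t)\ge c\min\{t^2,1\}. \tag{2.2}$$

*Proof.* Differentiation gives $\Delta'(t)=\int_0^\infty\phi'(x)\{g(x-t)-g(x+t)\}\,dx$, which is nonnegative for $t\ge0$. Since $g'\in L^1$, the function $\Delta''(t)=-\int\psi(x)g'(x+t)\,dx$ is bounded and continuous. There is an interval on which $\phi'>0$, and $g$ strictly decreases there, so $J>0$. Local quadratic growth and monotonicity give the last bound. □

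2.2. **Base model and added regressors.** Let $Y$ be a record of states or regressors, and let the responses be

$$y=f(\theta^*,Y)+e\in\mathbb R^N.$$

The parameter ranges over a separable metric space, and $f$ is continuous in it and measurable in $Y$. The model may change with $N$. Put $\mathcal H=\{f(\theta,Y)-f(\theta^*,Y)\}$, so that $0\in\mathcal H$.

The added regressors form an $N\times p$ matrix $Z$ independent of $(Y,e)$. Its rows are iid and centered, with covariance $\Sigma\succeq K^{-1}I$ and $\mathbb E e^{Z_iv}\le e^{K\|v\|^2}$. Randomized inputs with no effect on the system are the basic example. For fixed $R>0$ and $s\log(ep)=o(N)$, define

$$\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|\le R\},\qquad V(\beta)=\inf_{h\in\mathcal H}\sum_i\rho(e_i-h_i-Z_i\beta).$$

Here $\|\beta\|_0$ counts nonzero entries, and $V(0)$ is the global value of the base model. We use two assumptions.

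**(A1) Shift condition.** Given $Y$, the vector $e$ has a Lebesgue density. For every $\delta\in\mathbb R^N$, the law of $(Y,e+\delta)$ has a density relative to that of $(Y,e)$, with second moment at most $e^{K\|\delta\|^2}$.

**(A2) Uniform law.** With $\Delta_\beta(t)=\mathbb E\Delta(t+Z_1\beta)$,

$$\sup_{h\in\mathcal H,\ \beta\in\mathcal B}\Big|\sum_i\{\rho(e_i-h_i-Z_i\beta)-\rho(e_i)-\Delta_\beta(h_i)\}\Big|=o_P(N).$$

Let $E_Z$ be the event that $\|Zv\|^2\le C_0N\|v\|^2$ for all $s$-sparse $v$. For a suitable $C_0$, the sub-Gaussian operator norm bound [19] and a union over supports give $\mathbb P(E_Z)\to1$.

**Proposition 2.2** (Regressions and recurrences). *After enlarging $K$, assumptions (A1) and (A2) hold in each of the following cases.*

*(a) $Y$ is independent of $e$, and $\mathbb E\sup_{h\in\mathcal H}|\sum_i\epsilon_ih_i|=o(N)$ for independent random signs $\epsilon_i$.*

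*(b) $\rho$ is bounded and $f(\theta,Y)=Y\theta$, $\theta\in\mathbb R^q$, where $Y$ is any matrix independent of $e$ and $q=o(N)$.*

*(c) $\rho$ is bounded and $y_t=Y_t-u_t$, where*

$$Y_t=u_t+f_{\theta^*}(Y_{t-1},\dots,Y_{t-k})+e_t$$

*starts from fixed values. The observed inputs $u_t$ are iid, independent of $e$, and have a density satisfying (2.1). For each $\eta>0$, the functions $f_\theta$ have a uniform $\eta$-net of size $e^{o(N)}$ on a deterministic set that contains all lag vectors with probability tending to one.*

*Proof.* In (a) and (b), (A1) is the product of the bounds (2.1). In (a), symmetrization and contraction bound the expected supremum in (A2) by $o(N)+C\sqrt{Ns\log(ep)}$.

In (b), write $\rho(r)=\int_0^\infty\mathbf 1\{|r|>w\}\phi'(w)\,dw$. The resulting sets have VC dimension $O(q+s\log(ep))=o(N)$. Conditional on $Y$, symmetrization and the VC maximal inequality [18] give (A2).

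In (c), the trajectory determines and is determined by $u+e$, so $e$ has a conditional density given $Y$. Replacing $(u,e)$ by $(u-\delta,e+\delta)$ leaves $Y$ unchanged. This shift has a likelihood ratio with second moment at most $e^{2K\|\delta\|^2}$, and passing to $(Y,e)$ cannot increase that moment. For fixed $(\theta,\beta)$, the summands in (A2) are bounded martingale differences. Apply Azuma's inequality on the product of the given net and a supportwise $\eta$-net of $\mathcal B$. This product has size $e^{o(N)}$, and on $E_Z$ the discretization error is at most $C\eta N$. □

Case (c) has the form of the recurrence in [17], but requires no contraction or mixing.

## 3. Global profiles under a uniform law

3.1. **Perturbation in an independent direction.** A perturbation of the errors with bounded norm can change $V$ by order $\sqrt N$. Independence removes that factor.

**Lemma 3.1** (Increment bound). *Assume (A1). Let $W(m)=W(Y,m)$ be measurable in $Y$ and Lipschitz in $m\in\mathbb R^N$. Suppose that on an event $E\subset E_Z$ it is $\varepsilon\sqrt N$-Lipschitz on the ball $\|m-e\|<\gamma\sqrt N$, where $0<\gamma\le\infty$. Let $\beta\ne\beta'$ be supported in a common set of size at most $s$, with norms at most $r<\gamma/\sqrt{C_0}$. Then*

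$$\mathbb E\,\mathbf 1_E\exp\Big\{\frac{r\,[W(e-Z\beta')-W(e-Z\beta)]}{\varepsilon\|\beta'-\beta\|}\Big\}\le e^{C_1Nr^2}, \tag{3.1}$$

*where $C_1$ depends only on $K$ and $C_0$.*

*Proof.* Let $G(Y,m)$ equal $\nabla W(m)$ where this gradient exists and has norm at most $\varepsilon\sqrt N$, and zero elsewhere. Put $v=(\beta'-\beta)/\|\beta'-\beta\|$ and $\beta_t=\beta+t(\beta'-\beta)$.

By Rademacher's theorem, (A1) and Fubini's theorem, almost surely $W$ is differentiable at $e-Z\beta_t$ for almost every $t$. On $E$ these points lie in the stated ball. The exponent in (3.1) is therefore $\int_0^1\log\Phi(Y,e-Z\beta_t,Z)\,dt$, where

$$\Phi(Y,m,Z)=\exp\{-(r/\varepsilon)\langle Zv,G(Y,m)\rangle\}.$$

By Jensen's inequality it suffices to treat each $t$ separately. Condition on $Z$, change measure by (A1), and apply Cauchy–Schwarz:

$$\mathbb E\,\mathbf 1_{E_Z}\Phi(Y,e-Z\beta_t,Z)\le e^{KC_0Nr^2/2}\{\mathbb E\,\Phi(Y,e,Z)^2\}^{1/2}.$$

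The vector $G(Y,e)$ is independent of $Z$. The sub-Gaussian bound thus gives $\mathbb E\,\Phi(Y,e,Z)^2\le e^{4KNr^2}$. □

We apply the lemma to the change in loss produced by fitting the base model,

$$W(m)=\inf_{h\in\mathcal H}\Psi_h(m),\qquad \Psi_h(m)=\sum_i\{\rho(m_i-h_i)-\rho(m_i)\}. \tag{3.2}$$

**Lemma 3.2** (Small Lipschitz constant). *Assume (A2). For each $\varepsilon>0$ there is $\gamma>0$ such that, with probability tending to one, the function $W$ in (3.2) is $\varepsilon\sqrt N$-Lipschitz on the ball $\|m-e\|<\gamma\sqrt N$.*

*Proof.* Fix $\eta,\gamma\in(0,1)$. With probability tending to one, the supremum in (A2) is at most $\gamma N$ and at most $5g(0)\eta N$ errors satisfy $|e_i|\le2\eta$.

Suppose $\Psi_h\le\gamma N$ somewhere in the ball. Then $\Psi_h(e)\le(1+2L)\gamma N$, so (A2) and (2.2) give $\sum_i\min\{h_i^2,1\}\le C\gamma N$. For any $m$ in the ball, all but $C(\eta+\gamma/\eta^2)N$ indices consequently satisfy

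$$|e_i|>2\eta,\qquad |h_i|\le\eta,\qquad |m_i-e_i|\le\eta .$$

At these indices $m_i$ and $m_i-h_i$ have the same sign, and their scores differ by at most $L\eta$. Hence

$$\|\psi(m-h)-\psi(m)\|^2\le C(\eta+\gamma/\eta^2)N\le\varepsilon^2N \tag{3.3}$$

when first $\eta$ and then $\gamma$ are chosen small. Integration along segments shows that $\Psi_h$ is $\varepsilon\sqrt N$-Lipschitz on the ball. Since $W\le\Psi_0=0$, on that ball $W$ is the infimum of these functions. □

3.2. **Quadratic expansion and model comparison.**

**Theorem 3.3** (Expansion of the global profile). *Assume (A1) and (A2). For every $r_N\to0$,*

$$\sup_{\substack{\beta\in\mathcal B\\0<\|\beta\|\le r_N}}\frac{\big|V(\beta)-V(0)+\beta^{\mathsf T}Z^{\mathsf T}\psi(e)-\tfrac12JN\beta^{\mathsf T}\Sigma\beta\big|}{N\|\beta\|^2+\|\beta\|_0\log(ep)}\longrightarrow0 \tag{3.4}$$

*in probability. Moreover, uniformly on $\mathcal B$,*

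$$V(\beta)-V(0)\ge cN\|\beta\|^2-o_P(N). \tag{3.5}$$

*Proof. Decomposition.* With $W$ from (3.2),

$$V(\beta)-V(0)+\beta^{\mathsf T}Z^{\mathsf T}\psi(e)-N\Delta_\beta(0)=D_1(\beta)+D_2(\beta),$$

where $D_1(\beta)=W(e-Z\beta)-W(e)$ and

$$D_2(\beta)=\sum_i\{\rho(e_i-Z_i\beta)-\rho(e_i)+\psi(e_i)Z_i\beta-\Delta_\beta(0)\}.$$

Lemma 2.1 and uniform integrability give $\Delta_\beta(0)=\frac12J\beta^{\mathsf T}\Sigma\beta+o(\|\beta\|^2)$.

*Increments.* Fix $\varepsilon\in(0,1)$, and let $E$ be the intersection of $E_Z$ with the event of Lemma 3.2. The increments of $D_1$ satisfy (3.1) for small $r$. In the notation of Lemma 3.1,

$$\frac{D_2(\beta')-D_2(\beta)}{\|\beta'-\beta\|}=-\int_0^1\sum_i(\xi_i-\mathbb E\xi_i)\,dt,\qquad \xi_i=(Z_iv)\{\psi(e_i-Z_i\beta_t)-\psi(e_i)\}.$$

Here $|\xi_i|\le2L|Z_iv|$. Also $\mathbb E\xi_i^4\to0$ uniformly as $r\to0$, because $g$ is bounded and $\psi$ is Lipschitz on each open half-line. The inequality $e^x\le1+x+x^2e^{|x|}$ and Cauchy–Schwarz give

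$$\mathbb E e^{\lambda(\xi_i-\mathbb E\xi_i)}\le1+\lambda^2\varepsilon^2$$

for $|\lambda|\le1$ and sufficiently small $r$. Take $\lambda=-r/\varepsilon$ and use independence and Jensen's inequality. It follows that, with $C_1\ge1$, the increments of $D_2$ also satisfy (3.1) for $r\le r(\varepsilon)$.

*Chaining.* Let $D$ be either process. Markov's inequality gives, for $x\ge0$,

$$\mathbb P\Big(E,\ |D(\beta')-D(\beta)|>\varepsilon\frac{\|\beta'-\beta\|}{r}(C_1Nr^2+x)\Big)\le2e^{-x}.$$

Fix a support of size $k$. Its ball of radius $r$ has $2^{-j}r$-nets of size at most $(3\cdot2^j)^k$, starting from $\{0\}$. Links between levels $j-1$ and $j$ have length at most $3\cdot2^{-j}r$. Apply the last bound to each link with $x$ replaced by $x+j+2k\log(3\cdot2^j)$, and sum. Since $D$ is continuous and $D(0)=0$,

$$\mathbb P\Big(E,\ \sup_{\|\beta\|\le r}|D(\beta)|>C\varepsilon(Nr^2+k+x)\Big)\le2e^{-x},$$

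with $C$ independent of $\varepsilon$.

Use this for every nonempty support and every $r=2^l/\sqrt N\le r(\varepsilon)$, $l\ge0$, with $x=\log(1/\varepsilon)+2k\log(ep)+l$. The exceptional probabilities sum to at most $\varepsilon$. The smallest such radius covering $\beta$ satisfies $l\le Nr^2\le1+4N\|\beta\|^2$. For large $N$, on $E$ and outside the exceptional event,

$$|D(\beta)|\le C\varepsilon\log(e/\varepsilon)\{N\|\beta\|^2+\|\beta\|_0\log(ep)\}$$

whenever $\beta\in\mathcal B$ and $\|\beta\|\le r_N$. Letting $\varepsilon\downarrow0$ proves (3.4).

*Localization.* The Paley–Zygmund inequality for $(t+Z_1\beta)^2$ and (2.2) give $\Delta_\beta(t)\ge c\min\{t^2+\|\beta\|^2,1\}\ge c'\|\beta\|^2$ on $\mathcal B$. Now (3.5) follows from (A2) and $V(0)\le\sum_i\rho(e_i)$. □

**Corollary 3.4** (Wilks limit and selection). *Assume (A1) and (A2). Put $\omega=\mathbb E\psi(e_1)^2$, let $\widehat\beta$ minimize $V$ on $\mathcal B$, and let $\Lambda=2\{V(0)-V(\widehat\beta)\}$.*

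*(i) If $s=p$ and $\Sigma$ are fixed, then*

$$\Lambda=JN\widehat\beta^{\mathsf T}\Sigma\widehat\beta+o_P(1)\ \Rightarrow\ (\omega/J)\chi_p^2 .$$

*(ii) In the same setting, let $\widetilde r$ be the residual vector of any base fit computed without $Z$ and having optimization error $o_P(N)$. Then*

$$(J/\omega)\Lambda=\|\Sigma^{-1/2}Z^{\mathsf T}\psi(\widetilde r)\|^2/\|\psi(\widetilde r)\|^2+o_P(1).$$

*(iii) For general $p$, there is $C_2$ with the following property. If $\lambda_N\ge C_2\log(ep)$ and $\lambda_N\to\infty$, then with probability tending to one $\beta=0$ uniquely minimizes $2V(\beta)+\lambda_N\|\beta\|_0$ on $\mathcal B$.*

*Proof.* By (3.5), there is $r_N\to0$ such that, with probability tending to one, $V(\beta)\le V(0)$ implies $\|\beta\|\le r_N$.

In (i), put $S=Z^{\mathsf T}\psi(e)/\sqrt N\Rightarrow N(0,\omega\Sigma)$. Expansion (3.4) first gives $\sqrt N\widehat\beta=O_P(1)$. It then gives $\sqrt N\widehat\beta=(J\Sigma)^{-1}S+o_P(1)$ and $\Lambda=S^{\mathsf T}(J\Sigma)^{-1}S+o_P(1)$.

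For (ii), (3.3) gives $\|\psi(\widetilde r)-\psi(e)\|=o_P(\sqrt N)$. Independence and centering of $Z$ give $Z^{\mathsf T}\{\psi(\widetilde r)-\psi(e)\}=o_P(\sqrt N)$.

For (iii), $\|Z^{\mathsf T}\psi(e)\|_\infty^2\le CN\{\log(ep)+x\}$ with probability at least $1-e^{-x}$. Completing the square in (3.4) yields $V(\beta)-V(0)\ge-C\|\beta\|_0\{\log(ep)+x\}$ for $\|\beta\|\le r_N$. Take $x$ to be a small multiple of $\lambda_N$. □

For these added regressors, the empirical growth assumption of [17] is unnecessary. Further lags or monomials of the same state are not covered, since they are not independent of $Y$.

## 4. Failure of the parabola at every positive ratio

4.1. **The threshold.** Let $X\in\mathbb R^{N\times q}$ and $e\in\mathbb R^N$ have independent standard Gaussian entries. After translating the true coefficient to zero, write

$$F(\theta)=\sum_i\arctan\frac{|e_i-X_i\theta|}{a},\qquad U_N(b)=\inf_{\theta_1=b/\sqrt N}F(\theta)-\inf_{\theta_1=0}F(\theta),$$

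with $\theta\in\mathbb R^q$. Call $U_N$ *asymptotically quadratic* if there are random variables $S_N,c_N$ such that

$$U_N(b)=-S_Nb+\tfrac12c_Nb^2+o_P(1)\qquad\text{for every }b\in\mathbb R.$$

No restriction is placed on these coefficients.

**Theorem 4.1** (Sharp threshold). *Fix $a>0$ and let $q/N\to\kappa\in[0,1)$. The processes $U_N$ are tight for locally uniform convergence. They are asymptotically quadratic if and only if $\kappa=0$. If $\kappa>0$, no subsequential limit is almost surely strictly convex.*

The proof follows two lemmas. As in the arrangement principle of [17], $F$ is concave on each residual-sign cell. These cells contain no lines and $F$ is bounded below, so its minimum is attained at a vertex [14, Corollary 32.3.4]. We always select the lexicographically first minimizing vertex $\widehat\theta$. This choice is invariant under row permutations, and replacing $e$ by $e+Xv$ adds $v$ to it.

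4.2. **Near interpolation and one added observation.**

**Lemma 4.2** (Small residuals and bounded minimizers). *Let $0<\kappa<1$ and $0<\eta<1-\kappa$. There are $\delta,R_0>0$ such that, with probability tending to one,*

$$\#\{i:|e_i-X_i\theta|\le\delta(1+\|\theta\|^2)^{1/2}\}\le(\kappa+\eta)N\quad\text{for all }\theta, \tag{4.1}$$

*and every global minimizer has norm at most $R_0$.*

*Proof.* Put $k=\lceil(\kappa+\eta)N\rceil$. If (4.1) fails, some $k$-row submatrix $M$ of $(e,X)$ satisfies $\|Mv\|\le\delta\sqrt k$ for a unit vector $v$. With probability tending to one, the operator norm of $(e,X)$ is at most $C\sqrt k$. A fixed net of size $(3C/\delta)^{q+1}$ then contains a unit vector $v'$ with $\|Mv'\|\le2\delta\sqrt k$. For fixed rows and fixed $v'$, this has probability at most $(4\delta)^k$. The union bound

$$2^N(3C/\delta)^{q+1}(4\delta)^k$$

tends to zero for small $\delta$, because $k-q-1\ge\eta N/2$ eventually.

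Next, for small $\varepsilon>0$, interpolate the first $n=q-\lceil\varepsilon N\rceil$ observations by the minimum-norm vector $\theta^\circ$. Its squared norm has the law $\chi^2_n/\chi^2_{q-n+1}$, so $1+\|\theta^\circ\|^2\to\kappa/\varepsilon$ in probability. The remaining residuals are conditionally iid Gaussian with this variance. Each has loss at most $\pi/4$ with probability at least $c\sqrt\varepsilon$. Thus

$$F(\theta^\circ)/N\le(1-\kappa+\varepsilon)(\pi/2-c'\sqrt\varepsilon)+o_P(1).$$

For small $\varepsilon$, the constant on the right is strictly below $(1-\kappa)\pi/2$. By (4.1), $\|\theta\|\ge R_0$ implies $F(\theta)/N\ge(1-\kappa-\eta)\phi(\delta R_0)$. This exceeds that constant when (4.1) is applied with a sufficiently small $\eta$ and $R_0$ is large. □

**Lemma 4.3** (Response to an added observation). *Let $A:\mathbb R\to\mathbb R$ be strictly convex with minimizer $B$, and let $b(t)$ minimize $b\mapsto A(b)+\rho(t-b)$. The minimizer is unique for all but countably many $t$. There is a compact interval $I\ni B$ such that $b(t)=t$ in its interior and, for standard Gaussian $e_0$,*

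$$\mathbb E\,e_0b(e_0)\le\mathbb P(e_0\in I). \tag{4.2}$$

*The inequality is strict unless $I$ is a point. If $A$ is a parabola, $I$ is not a point.*

*Proof.* For $t\ge B$, every minimizer lies in $[B,t]$. Define

$$D=\{t\ge B:\ A(t)-A(b)\le\phi(t-b)\text{ for all }b\in[B,t]\}.$$

This set is closed and contains $B$. It is bounded because $\phi$ is bounded and $A$ is coercive. Let $t_+=\max D$. For $B\le b<t<t_+$, strict convexity gives

$$A(t)-A(b)<A(t_+)-A(b+t_+-t)\le\phi(t-b),$$

so $b(t)=t$.

Now let $t>t_+$ and let $b$ be a minimizer. For $b'\in[B,b]$, optimality and concavity give

$$A(b)-A(b')\le\phi(t-b')-\phi(t-b)\le\phi(b-b').$$

Hence $b\in D$ and $b\le t_+$. Suppose $t_+<t<t'$ have respective minimizers $b<b'$. Adding their optimality inequalities gives

$$\phi(t-b)-\phi(t-b')\le\phi(t'-b)-\phi(t'-b'),$$

contrary to strict concavity. Every selection $b(t)$ is therefore nonincreasing on $(t_+,\infty)$, which also gives uniqueness outside a countable set. Moreover,

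$$A(b(t))-A(B)\le\phi(t-B)-\phi(t-t_+)\to0\qquad(t\to\infty),$$

so $b(t)\to B$. Reflection defines $t_-\le B$ and gives the corresponding statements on the left.

Set $I=[t_-,t_+]$ and let $\Pi$ be the projection onto $I$. Gaussian integration by parts gives $\mathbb E\,e_0\Pi(e_0)=\mathbb P(e_0\in I)$. Apart from its values at $t_\pm$, the function $b-\Pi$ is bounded and nonincreasing, with limits $B-t_-$ at $-\infty$ and $B-t_+$ at $+\infty$. Its covariance with $e_0$ is nonpositive, and is negative if $t_-<t_+$. This proves (4.2) and its strict form.

For a parabola, $A'(B)=0<\phi'(0)$. Thus $A(t)-A(b)\le A'(t)(t-b)\le\phi(t-b)$ for $B\le b\le t$ and $t$ near $B$, so $t_+>B$. □

4.3. **Comparison of the two counts.**

*Proof of Theorem 4.1. Tightness and sufficiency.* Take $Z$ to be the first column of $X$ and $Y$ the remaining columns. Apply Lemma 3.1 to $W(m)=\inf_\vartheta\sum_i\rho(m_i-Y_i\vartheta)$, with $\varepsilon=1/a$, $\gamma=\infty$ and $r=M/\sqrt N$. It gives

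$$\mathbb E\,\mathbf 1_{E_Z}|U_N(b')-U_N(b)|^2\le C_M|b'-b|^2,\qquad |b|,|b'|\le M.$$

Since $U_N(0)=0$, Kolmogorov's criterion gives tightness. If $\kappa=0$, Proposition 2.2(b) and Theorem 3.3 give the quadratic expansion with $c_N=J$.

From now on let $\kappa>0$, and suppose $U_N\Rightarrow U$ along a subsequence.

*Degrees of freedom.* Add an independent row $(X_0,e_0)$, and denote the enlarged data by $(X^+,e^+)$. Let $\widehat\theta^+$ be their arctangent minimizer and $\bar\theta$ their least-squares estimate. Define

$$\widetilde\theta=\begin{cases}\widehat\theta^+,&\|\widehat\theta^+-\bar\theta\|\le R_1,\\ \bar\theta,&\text{otherwise.}\end{cases}$$

For a large constant $R_1$, Lemma 4.2 and the Gaussian smallest singular value bound [19] give $\widetilde\theta=\widehat\theta^+$ with probability tending to one.

The bounded vector $\widetilde\theta-\bar\theta$ is unchanged when $e^+$ is shifted within the column space of $X^+$. Given $X^+$, it is therefore a function of the least-squares residual, and is independent of the centered vector $(X^+)^{\mathsf T}e^+$. Consequently

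$$\mathbb E\langle e^+,X^+\widetilde\theta\rangle=\mathbb E\langle e^+,X^+\bar\theta\rangle=q,$$

and $\mathbb E\|X^+\widetilde\theta\|^2\le2q+2R_1^2\,\mathbb E\|X^+\|_{\rm op}^2\le CN$. Put $b_N=X_0\widetilde\theta$. Exchangeability of the rows and (4.1) give

$$\mathbb E\,e_0b_N=\frac q{N+1},\qquad \mathbb E\,b_N^2\le C,\qquad \mathbb P(|e_0-b_N|\le\delta)\le\kappa+\eta+o(1). \tag{4.3}$$

*The profile seen by the new row.* Using the original $N$ rows, define

$$A_N(b)=\inf_{X_0\theta=b}F(\theta)-\inf_{X_0\theta=0}F(\theta).$$

This process is independent of $e_0$. By rotational invariance, its law given $X_0$ is that of $U_N(b\sqrt N/\|X_0\|)$. Since $\|X_0\|^2/N\to\kappa$, it converges in law to $A=U(\cdot/\sqrt\kappa)$.

The point $B_N=X_0\widehat\theta$ minimizes $A_N$. It is tight by Lemma 4.2 and the independence of $X_0$ and $\widehat\theta$. With probability tending to one, $b_N$ minimizes $A_N(b)+\rho(e_0-b)$. Pass to a further subsequence on which

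$$(A_N,B_N,e_0,b_N)\Rightarrow(A,B,e_0,\widehat b).$$

Both minimizing relations are closed under locally uniform convergence. Thus $B$ minimizes $A$, the point $\widehat b$ minimizes $A(b)+\rho(e_0-b)$, and $A$ is independent of $e_0$.

The products $e_0b_N$ are bounded in $L^{3/2}$, so their means converge. Applying the portmanteau theorem in (4.3) and letting $\eta\downarrow0$, we obtain

$$\mathbb E\,e_0\widehat b=\kappa,\qquad \mathbb P(\widehat b=e_0)\le\kappa. \tag{4.4}$$

*Contradiction.* Suppose $A$ is almost surely either strictly convex or constant. Then

$$\mathbb E(e_0\widehat b\mid A)\le\mathbb P(\widehat b=e_0\mid A).$$

For strictly convex $A$ this follows from Lemma 4.3, and for constant $A$ both sides equal one. By (4.4), equality holds almost surely. Hence, almost surely on the event that $A$ is strictly convex, its interval $I$ is a point and $\mathbb E(e_0\widehat b\mid A)=0$. If $U$ were almost surely strictly convex, (4.4) would give $\kappa=0$.

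Finally, suppose $U_N$ is asymptotically quadratic. At each fixed $b$, it differs by $o_P(1)$ from its interpolating polynomial at $-1,0,1$. The continuous limit $U$ is thus almost surely a polynomial of degree at most two. Since $A$ has a minimizer, it is constant or a strictly convex parabola. The latter has a nondegenerate interval $I$, so it occurs with probability zero. Therefore $\widehat b=e_0$ almost surely, and (4.4) gives $\kappa=1$, a contradiction. □

**Corollary 4.4** (No rescaled Wald approximation). *In Theorem 4.1 let $\kappa>0$, and put $\Lambda=2\{\inf_{\theta_1=0}F-\min F\}$. There is no statistic $c_N$, depending on $X$ and the fitted residuals, such that $\Lambda=c_NN\widehat\theta_1^2+o_P(1)$.*

*Proof.* Replace $e$ by $e-bZ/\sqrt N$, where $Z$ is the first column of $X$. The fitted residuals and $c_N$ are unchanged, $\sqrt N\widehat\theta_1$ decreases by $b$, and $\Lambda$ increases by $2U_N(b)$. By (2.1) and Cauchy–Schwarz on $E_Z$, this shift preserves convergence to zero in probability. The proposed approximation would give

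$$2U_N(b)=c_N(b^2-2b\sqrt N\widehat\theta_1)+o_P(1),$$

contrary to Theorem 4.1. □

These results exclude the quadratic expansion for $\kappa>0$. They do not identify the limiting marginal law of $\Lambda$.

## 5. Local fitting and the square-root threshold

5.1. **Stacked equations.** Stacking $d$ component equations, each with $T$ observations and its own $m$ coefficients, gives a block-diagonal regression with $N=dT$ and $q=dm$. The case $d=1$ is an ordinary regression. Assume that the within-block rows $x$ are iid and independent of the errors, with $\mathbb E\,x^{\mathsf T}x=I_m$ and $\mathbb E e^{(xv)^2/K}\le2$ for unit vectors $v$. The errors are as in Section 2.1, and the true coefficient is again zero.

Write $r_i(\theta)=e_i-X_i\theta$ and $F(\theta)=\sum_i\rho(r_i(\theta))$. A point is stationary if $\sum_i\sigma_iX_i=0$, where $\sigma_i=\psi(r_i)$ for $r_i\ne0$ and $|\sigma_i|\le1/a$ otherwise. The reweighting iteration of [12, 17] is

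$$\theta^{k+1}\in\arg\min_\theta\Big\{\sum_i\phi'(|r_i(\theta^k)|)\,|r_i(\theta)|+\frac{\mu_k}2\|\theta-\theta^k\|^2\Big\},\qquad\mu_k\ge0. \tag{5.1}$$

**Theorem 5.1** (Optimization error of local fits). *There are $r_0,c,C>0$, depending only on $a,g,K$, with the following properties.*

*(i) If $q\log N\le cN$, then with probability at least $1-C/N$ every stationary point whose blocks have norm at most $r_0$ satisfies*

$$F(\theta)-\min F\le Cq^2(\log N)^2/N.$$

*(ii) Let $m=1$ and $x\equiv1$, with $q\to\infty$ and $T\to\infty$. Start (5.1) at $(-r_0,\dots,-r_0)$. With probability tending to one, for every choice of the $\mu_k$,*

$$\inf_kF(\theta^k)-\min F\ge cq^2/N.$$

*If also $T/\log N\to\infty$, then with probability tending to one a local minimum in $[-r_0,r_0]^q$ has at least this excess.*

*Proof of (i).* Work in one block, and put $\nu=C'm\log N/T$ with $C'$ large. Let $P_T$ and $P$ be the empirical and population laws of $(x,e)$. The relative VC inequality [1, Theorem 5.1] and sub-Gaussian covariance concentration [19, Theorem 5.39] give, with probability at least $1-CN^{-2}$,

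$$|P_T(A)-P(A)|\le\sqrt{\nu P(A)}+\nu,\qquad \sum_i(x_iv)^2\le(1+\sqrt\nu)T\|v\|^2. \tag{5.2}$$

These bounds hold simultaneously for all intersections $A$ of at most three half-spaces and all $v$.

The level-set representation of $\rho$ shows that $F/T$ is uniformly within $C\sqrt\nu$ of its mean. Also $\mathbb E\Delta(x\theta)\ge c\min\{\|\theta\|^2,1\}$ by Paley–Zygmund. For $\nu$ sufficiently small relative to $r_0$, all global minimizers therefore have norm at most $r_0$.

Let $\theta$ be stationary and $\|\theta\|,\|\theta'\|\le r_0$. Put $t=\|\theta'-\theta\|$, $r=e-x\theta$ and $h=x(\theta'-\theta)$. The function $\rho(z)+Lz^2/2$ is convex, with second derivative measure

$$\varpi(dz)=(2/a)\delta_0(dz)+\{L+\phi''(|z|)\}\,dz,\qquad\int g\,d\varpi=L+J.$$

Its Taylor formula and stationarity give

$$\frac{F(\theta')-F(\theta)}T\ge\int\!\!\int_0^\infty\{P_T(A^+_{z,w})+P_T(A^-_{z,w})\}\,dw\,\varpi(dz)-\frac L{2T}\sum_ih_i^2,$$

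where $A^\pm_{z,w}=\{\pm h>w,\ 0<\pm(r-z)<w\}$.

The integrand is nonnegative, so we may restrict it to $|z|\le M$ and $w\le Mt$. There $P(A^\pm_{z,w})\le g(0)w$, and uniform continuity of $g$ gives

$$P(A^+_{z,w})+P(A^-_{z,w})\ge w\{g(z)P(|h|>w)-\eta\},$$

where $\eta\to0$ as $r_0\to0$ for fixed $M$. The main term integrates to

$$\tfrac12\,\mathbb E\min\{h^2,M^2t^2\}\int_{[-M,M]}g\,d\varpi.$$

Its ratio to $t^2$ tends uniformly to $(L+J)/2$ as $M\to\infty$. Choose $M$ large, then $r_0$ small, and then $\nu$ small. By (5.2),

$$\frac{F(\theta')-F(\theta)}T\ge\frac J4t^2-C(\sqrt\nu\,t^{3/2}+\nu t)\ge-C''\nu^2.$$

Take $\theta'$ to be a global minimizer. A union bound and summation over the blocks give a total excess of at most $C''N\nu^2$, which proves (i).

*Proof of (ii). A barrier in one block.* Let $f(\theta)=\sum_{i\le T}\rho(e_i-\theta)$, with right derivative $f'$. Since $\psi$ has bounded variation, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup|f'-T\Delta'|=O_P(\sqrt T)$. Put $\ell=T^{-2/5}$. For small $r_0$, with probability tending to one, $f'\le-cT^{3/5}$ on $[-r_0,-\ell]$ and $f'(\ell/2)\ge cT^{3/5}$.

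On $[-\ell,\ell]$ define $n(\theta)=\#\{i:-\ell\le e_i\le\theta\}$, $n=n(\ell)$, and

$$H(\theta)=a\sum_{|e_i|>\ell}\psi(\theta-e_i)+2n(\theta)-n.$$

Because $|a\phi'(t)-1|\le t^2/a^2$, we have $|af'-H|\le4n\ell^2/a^2=O_P(T^{-1/5})$. The function $H$ jumps by two at each observation. Between jumps its slope is $-\{\alpha+o_P(1)\}T$ uniformly, where $\alpha=-a\,\mathbb E\phi''(|e_1|)>0$.

Let $\tau$ be the first point at which $H\ge-2$. With probability tending to one,

$$-\ell<\tau\le\ell/2,\qquad g(0)\ell T/4\le n-n(\tau)\le n\le3g(0)\ell T,$$

and the slope of $H$ lies in $[-2\alpha T,-\alpha T/2]$. This event is determined by the observations outside $(\tau,\ell]$ and the number inside. Since $\tau$ is a stopping time for the ordered observations, those inside are conditionally iid with density proportional to $g$. Their intensity is between constant multiples of $T$.

Set $\tau_1=\tau+1/(2\alpha T)$ and $\tau_2=\tau+M/T$, with $M$ a large constant. With conditional probability at least $p_0>0$, exactly two observations fall in $(\tau,\tau_1]$ and none in $(\tau_1,\tau_2]$. As $-2\le H(\tau)\le0$, it follows for large $T$ that

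$$f'<0\ \text{on }[-r_0,\tau),\qquad f'(\tau_1)>0,\qquad af'(\theta)\le5-\tfrac12\alpha T(\theta-\tau)\ \text{on }[\tau,\tau_2].$$

The minimum of $f$ on $[-r_0,\tau_1]$ is therefore attained at a local minimum $\theta^\circ\in[\tau,\tau_1)$. Integration gives

$$aT\{f(\tau_2)-f(\theta^\circ)\}\le5M-\frac\alpha4\Big(M^2-\frac1{4\alpha^2}\Big)\le-1 \tag{5.3}$$

when $M$ is large.

*The iteration does not cross the barrier.* The update (5.1) separates across blocks. Put $w_i(\theta)=\phi'(|e_i-\theta|)$, and let $Q_\theta$ be the one-block surrogate built at $\theta$. For $-r_0\le\theta\le\theta'\le r_0$,

$$Q_\theta'(\theta')-f'(\theta')\ge\sum_{e_i\le\theta'}\{w_i(\theta)-w_i(\theta')\}+\sum_{e_i>\theta'}\{w_i(\theta')-w_i(\theta)\}.$$

Terms with $e_i\notin(\theta,\theta']$ are nonnegative. If $r_0\le a/2$, those with $a\le|e_i|\le2a$ are at least $c(\theta'-\theta)$, and with probability tending to one there are at least $cT$ of them. Each term with $e_i\in(\theta,\theta']$ is at least $-2r_0(\theta'-\theta)/a^3$. The sum is thus nonnegative for small $r_0$.

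For $\theta\in[-r_0,\tau_1]$, the convex function $Q_\theta$ is consequently increasing at $\tau_1$. By reflection it is decreasing at $-r_0$. All iterates remain in $[-r_0,\tau_1]$, and by (5.3) their excess is at least $1/(aT)$.

*Summation.* These events are independent across blocks and have probability at least $p_0/2$ for large $T$. With probability tending to one they occur in at least $p_0q/4$ blocks, giving excess at least $p_0q^2/(4aN)$. For the last assertion, choose $\theta^\circ$ in these blocks and global minimizers in the others. The latter lie in $[-r_0,r_0]$ by the localization in (i). □

5.2. **Consequence for selection.** Add one independent regressor as in Section 2.2, and compare twice the fitted losses with the penalty $\log N$ per coefficient.

**Corollary 5.2** (Local values as selection scores). *If $q^2\log N=o(N)$, then with probability tending to one every stationary base fit in Theorem 5.1(i) is preferred to every fit of the enlarged model.*

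*In the setting of Theorem 5.1(ii), suppose instead that $N\log N=o(q^2)$. With probability tending to one, the global minima select the correct base model, but every base iterate loses to the global fit of the enlarged model.*

*Proof.* In both cases $q=o(N)$. By Proposition 2.2(b) and Corollary 3.4, the two global minima differ by $O_P(1)$. Compare the bounds of Theorem 5.1 with $\log N$. □

The lower bound shows that the square-root threshold cannot be improved over this class of designs, apart from logarithms. We have not proved it for a dense Gaussian design.

## 6. Conclusion

For the designs of Section 5, nearby stationary values suffice to reject an irrelevant independent regressor when $q$ is below $\sqrt N$, up to logarithms. Beyond that scale they can select the wrong model. Global values retain their Wilks limit throughout $q=o(N)$, and by Corollary 3.4(ii) their standardized difference can be recovered from the score of any base fit with optimization error $o_P(N)$.

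In Gaussian regression, this is the full range of the quadratic approximation. At every ratio in $(0,1)$, exact global minimization of the arctangent loss leaves a profile that is not asymptotically a parabola. The law of that profile remains to be determined.
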